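# THE NUMBER OF COLUMNS IN A CONTINUOUS AND UNIFORMLY BOUNDED PRECONDITIONER FOR THE NORMAL MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m\times n$ matrix with full row rank and no zero column. The maximum weight basis preconditioner keeps the condition number of $AD^2A^T$ bounded over all positive diagonal matrices $D$. It uses only $m$ columns of $A$, but it is discontinuous in $D$. We determine, for every such $A$, how many columns continuity requires. Among uniformly bounded preconditioners $AS^2A^T$ in which the diagonal matrix $S$ is a continuous function of $D$, the least worst-case number of nonzeros of $S$ is
$$\rho_A=\min\sum_F\,(2\operatorname{rank}(A_F)-1),$$
where the minimum is over all partitions of the columns into nonempty sets $F$. This number is $\min\{n,2m-1\}$ for columns in general position. For a network it is the rank of the graph in the generic rigidity matroid of the plane. On a square grid, for example, every such preconditioner keeps all the arcs for some $D$. The lower bound is topological, and it is attained by an explicit rule that runs the greedy algorithm twice.

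**Key words.** linear programming, interior-point methods, preconditioning, normal matrix, maximum weight basis, lower bound, network flow problems, generic rigidity

**AMS subject classifications.** 65F35, 90C05, 90C35, 90C51, 05B35, 52C25

## 1. Introduction

An interior-point method for the linear program $\min\{c^Tx: Ax=b,\ x\ge0\}$, with $A\in\mathbb R^{m\times n}$ of rank $m$, obtains its search directions from systems with coefficient matrix $AD^2A^T$. The positive diagonal matrix $D$ changes at each iteration and may become arbitrarily ill-conditioned. A common remedy is to precondition with $AS^2A^T$, where the diagonal matrix $S$ has few nonzeros. The maximum weight basis preconditioner of Resende and Veiga [19] and Oliveira and Sorensen [18] has this form, as does Vaidya's spanning tree preconditioner (see [6]). It selects a basis greedily by weight and keeps the corresponding $m$ entries of $D$.

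Monteiro, O'Neal, and Tsuchiya [16] proved that the resulting condition number is at most $\varphi_A^2\le m\bar\chi_A^2$ for every $D$, where
$$\varphi_A\equiv\max_B\|B^{-1}A\|_F,\qquad \bar\chi_A\equiv\max_B\|B^{-1}A\|,$$
and $B$ ranges over the bases of $A$. For networks they showed that $\varphi_A^2\le m(n-m+1)$. Later work gives much smaller condition numbers with slightly more columns. Batson, Spielman, and Srivastava [3] achieve $O(\epsilon^{-2})$ with $\lceil(1+\epsilon)m\rceil$ columns for $0<\epsilon\le1$; see also [21] for graphs and [11] for recent work on column selection.

All these constructions treat each $D$ separately. The maximum weight basis, in particular, can change completely under an arbitrarily small change of $D$. In this paper we ask how much of the result of [16] survives if $S$ must depend continuously on $D$. This requirement holds whenever $S$ is computed from $D$ by soft thresholding, by a smoothed greedy algorithm, or by a neural network with continuous activations.

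Our main result (Theorem 2.9) is that, when $A$ has no zero column, a continuous and uniformly bounded choice of $S$ needs exactly
$$\rho_A\equiv\min\Big\{\sum_{F\in\mathcal P}\big(2\operatorname{rank}(A_F)-1\big):\ \mathcal P\text{ a partition of }\{1,\dots,n\}\Big\}\tag{1}$$
columns in the worst case. This number never exceeds $2m-1$, and it equals $2m-1$ for complete graphs. Hence, for fixed $\epsilon<1$ and large $m$, the sparsifiers of [3] cannot in general be chosen continuously, even if their condition number is relaxed to an arbitrary constant depending on $A$. For square grids, and for simple cubic graphs other than $K_4$, we have $\rho_A=n$. On these networks a continuous preconditioner must sometimes have the full sparsity pattern of the normal matrix. We also give a version of the lower bound for discontinuous rules, and networks on which the obstruction occurs already for $\operatorname{cond}(D)=O(n)$.

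The closest work in spirit is that of Kumabe and Yoshida [13], who study Lipschitz continuous algorithms for spanning trees and other problems and avoid jumps by randomizing. Topological lower bounds for numerical algorithms go back to Smale [20]. For the present problem we know of no earlier lower bound beyond $m+1$, which holds in nontrivial cases because a continuously varying basis is constant.

The expression (1) is known in other settings. It appears in the rigidity theorem of Lovász and Yemini [15] and as the dimension of the amoeba of a linear space [8]. Our lower bound uses a compactification modeled on those of [4, 7]. Our construction uses Ardila's subdominant matroid ultrametrics [1], and its counting argument is close to arguments in [2, 5].

**1.1. Notation and terminology.** Throughout, $A$ has rank $m$ and no zero column, and $E=\{1,\dots,n\}$. The $j$th column of $A$ is $A_j$. For $F\subseteq E$, the corresponding submatrix is $A_F$ and its rank is $r(F)$. The set $F$ is a *flat* if it contains every $j$ for which $A_j$ is in the range of $A_F$. A basis is written $B=A_{\mathcal B}$, and the rows of $B^{-1}$ are indexed by $\mathcal B$. Parts of a partition are nonempty.

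We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The support of a vector $s$ is $\operatorname{supp}(s)$. The expressions $2^w$ and $\log_2d$ are taken componentwise. Complex projective space is $\mathbb P^k$, and $\mathbb P^1=\mathbb C\cup\{\infty\}$.

## 2. The preconditioners and main results

For $s\in\mathbb R^n_+$, let $M(s)\equiv A\operatorname{Diag}(s)^2A^T$. For $d\in\mathbb R^n_{++}$, let $\operatorname{cond}(d,s)$ be the condition number of $RM(d)R^T$, where $R^TR=M(s)^{-1}$. We set $\operatorname{cond}(d,s)=\infty$ if $M(s)$ is singular. Thus $\operatorname{cond}(d,s)\le K$ if and only if, after $s$ is multiplied by a suitable positive scalar,
$$M(s)\preceq M(d)\preceq K\,M(s).\tag{2}$$

A *rule* for $A$ is a map $s:\mathbb R^n_{++}\to\mathbb R^n_+$. Its *size* is $\max_d|\operatorname{supp}(s(d))|$, and it is *uniformly bounded* if $\sup_d\operatorname{cond}(d,s(d))<\infty$.

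A *maximum weight basis* for a vector $w\in\mathbb R^n$ is obtained by scanning the columns in nonincreasing order of $w_j$ and accepting each one that is independent of those already accepted. The rule studied in [16] sets $s_j=d_j$ on a maximum weight basis for $d$, and $s_j=0$ elsewhere. It has size $m$.

### 2.1. The lower bound

We first show that a good preconditioner must span every flat that is much heavier than its complement.

**LEMMA 2.1.** *Let $F$ be a flat, let $L>0$, and suppose that $d_j\ge Ld_i$ for all $j\in F$ and $i\notin F$. If $\operatorname{cond}(d,s)<L^2/\bar\chi_A^4$, then the columns indexed by $F\cap\operatorname{supp}(s)$ span the range of $A_F$.*

*Proof.* If $A_j$ is not in the range of $A_G$, then there is a vector $y$ with
$$A_G^Ty=0,\qquad A_j^Ty=1,\qquad\|A^Ty\|\le\bar\chi_A.\tag{3}$$
Indeed, extend $j$ together with a maximal independent subset of $G$ to a basis $B$, and let $y^T$ be row $j$ of $B^{-1}$.

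If $F=E$, the lemma holds because $M(s)$ is nonsingular. Otherwise, let $\delta=\max_{i\notin F}d_i$ and $K=\operatorname{cond}(d,s)$, and scale $s$ so that (2) holds. For $i\notin F$, applying (3) to the set $F$ and the column $A_i$ gives
$$s_i^2\le y^TM(s)y\le y^TM(d)y\le\delta^2\bar\chi_A^2.$$
Suppose that some $A_j$ with $j\in F$ is outside the range of $A_G$, where $G=F\cap\operatorname{supp}(s)$. For $y$ as in (3), we obtain
$$L^2\delta^2\le d_j^2\le y^TM(d)y\le K\sum_{i\notin F}s_i^2(A_i^Ty)^2\le K\delta^2\bar\chi_A^4.$$
This contradicts the assumption on $K$. ∎

We need two known results. The first is due to Lovász [14]; see also [15].

**PROPOSITION 2.2.** *Let $U_1,\dots,U_n$ be two-dimensional subspaces of $\mathbb R^N$, and let $H$ be a generic hyperplane through the origin. Then*
$$\dim\sum_{j\in E}(U_j\cap H)=\min_{\mathcal P}\sum_{F\in\mathcal P}\Big(\dim\sum_{j\in F}U_j-1\Big),$$
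*where $\mathcal P$ ranges over the partitions of $E$.*

The second is a standard consequence of the existence of fundamental classes of complex varieties [9, section 19.1]. We recall the argument.

**PROPOSITION 2.3.** *Let $\Gamma$ be an irreducible complex projective variety, and let $\pi:\Gamma\to\mathbb P^{n-1}$ be a morphism whose image has dimension $k\ge1$. Then $\pi$ is not homotopic to a continuous map into the set $X_k$ of points having at most $k$ nonzero coordinates.*

*Proof.* Successive hyperplane sections give an irreducible subvariety $\Gamma'\subseteq\Gamma$ of dimension $k$ that maps onto $\pi(\Gamma)$. Let $\omega\in H^2(\mathbb P^{n-1};\mathbb Q)$ be the hyperplane class. Then
$$\langle\pi^*\omega^k,[\Gamma']\rangle=\deg(\pi|_{\Gamma'})\cdot\deg\pi(\Gamma)>0.$$
On the other hand, $X_k$ is a finite union of projective subspaces of real dimension $2k-2$. Hence $H^{2k}(X_k;\mathbb Q)=0$, and every map into $X_k$ pulls $\omega^k$ back to zero. ∎

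We now attach a variety to $A$. For $y,y'\in\mathbb C^m$, write $x=A^Ty$ and $u=A^Ty'$. On the nonempty Zariski open set where $u\ne0$ and all $x_j\neq0$, define
$$\Phi(y,y')=\Big((x_i/x_j)_{i,j\in E},\ [u_1/x_1:\dots:u_n/x_n]\Big)\in(\mathbb P^1)^{E\times E}\times\mathbb P^{n-1}.$$
Let $\Gamma$ be the closure of the image of $\Phi$. The image is irreducible and constructible. Its Euclidean and Zariski closures therefore agree [17], and $\Gamma$ is an irreducible projective variety. We write its points as $(q,[z])$ and put $\pi(q,[z])=[z]$.

**LEMMA 2.4.** *We have $\dim\pi(\Gamma)\ge\rho_A-1$. Moreover, for $(q,[z])\in\Gamma$ and $j\in E$, the set $F=\{i:q_{ij}\ne\infty\}$ has the following properties:*

(a) *$F$ is a flat containing $j$;*

(b) *$q_{il}=0$ and $q_{li}=\infty$ whenever $i\in F$ and $l\notin F$;*

(c) *if $A_j=\sum_{i\in F}\alpha_iA_i$, then $z_j=\sum_{i\in F}\alpha_iq_{ij}z_i$.*

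*Proof.* Take $(y,y')$ real and generic. The gradient of $u_j/x_j$ with respect to $(y,y')$ is
$$x_j^{-2}\,(-u_jA_j,\ x_jA_j).\tag{4}$$
This vector spans $U_j\cap H$, where $U_j=\{(\alpha A_j,\beta A_j):\alpha,\beta\in\mathbb R\}$ and $H=(y,y')^\perp$. Since $\dim\sum_{j\in F}U_j=2r(F)$, Proposition 2.2 shows that the vectors (4) have rank $\rho_A$. The vectors $(u_j/x_j)_{j\in E}$ thus fill a subset of $\mathbb C^n$ of dimension at least $\rho_A$. Its image in $\mathbb P^{n-1}$ has dimension at least $\rho_A-1$.

Now choose a sequence of pairs $(x,u)$ along which $x_i/x_l\to q_{il}$ for all $i,l$. After rescaling each $u$, we may also assume that $u_i/x_i\to z_i$ for all $i$.

Clearly $q_{jj}=1$. If $A_l=\sum_{i\in F}\alpha_iA_i$, then $x_l/x_j=\sum_{i\in F}\alpha_ix_i/x_j$ stays bounded, which proves (a). Part (b) follows from $x_i/x_l=(x_i/x_j)/(x_l/x_j)$. Part (c) is the limit of the identity $u_j/x_j=\sum_{i\in F}\alpha_i(x_i/x_j)(u_i/x_i)$. ∎

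**THEOREM 2.5.** *Let $m\ge2$ and $\tau\ge1$. Suppose that $s:[1,\tau]^n\to\mathbb R^n_+$ is continuous and that*
$$\operatorname{cond}(d,s(d))<\tau^{2/(m-1)}/\bar\chi_A^4\qquad\text{for all }d\in[1,\tau]^n.$$
*Then $|\operatorname{supp}(s(d))|\ge\rho_A$ for some $d\in[1,\tau]^n$.*

*Proof.* Let $L=\tau^{1/(m-1)}$. For $(q,[z])\in\Gamma$ and $i\in E$, define
$$h_i(q)=\max_{\mathcal B}\sum_{l\in\mathcal B}\min\{1,|q_{il}|\},\qquad d_i(q)=L^{\,m-h_i(q)},$$
where $\mathcal B$ ranges over the bases. These functions are continuous on $\Gamma$. Since $q_{ii}=1$ and every index belongs to a basis, we have $1\le h_i\le m$. Hence $d(q)\in[1,\tau]^n$, and $\sigma(q)\equiv s(d(q))$ is continuous on $\Gamma$.

We claim that
$$\operatorname{supp}(\sigma(q))\cap\operatorname{supp}(z)\ne\emptyset\qquad\text{for every }(q,[z])\in\Gamma.\tag{5}$$
Choose $j$ with $z_j\ne0$, and let $F$ be the flat of Lemma 2.4. If $i\in F$, then by (b) only indices in $F$ contribute to $h_i$, so $h_i\le r(F)$. If $l\notin F$, then each index of $\mathcal B\cap(F\cup\{l\})$ contributes 1 to the sum defining $h_l$, so $h_l\ge r(F\cup\{l\})=r(F)+1$.

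Therefore $d_i(q)\ge Ld_l(q)$ for all $i\in F$ and $l\notin F$. By Lemma 2.1, $A_j$ is a combination of the columns indexed by $F\cap\operatorname{supp}(\sigma(q))$. By (c), $z_j$ is a combination of the corresponding entries of $z$. One of these entries is therefore nonzero, which proves (5).

By (5), the formula
$$\pi_t(q,[z])=\Big[\big((1-t+t\sigma_i(q))\,z_i\big)_{i\in E}\Big],\qquad0\le t\le1,$$
defines a homotopy of maps $\Gamma\to\mathbb P^{n-1}$ with $\pi_0=\pi$. Let $k=\dim\pi(\Gamma)$. Since $\rho_A\ge m$, Lemma 2.4 gives $k\ge\rho_A-1\ge1$. If every $s(d)$ had at most $\rho_A-1$ nonzeros, then $\pi_1$ would map into $X_k$, contrary to Proposition 2.3. ∎

### 2.2. A rule that attains the bound

For $w\in\mathbb R^n$, define $\hat w\in\mathbb R^n$ by
$$\hat w_j=\max\big\{t: A_j\in\operatorname{span}\{A_i:w_i\ge t\}\big\}.$$
In a network, $\hat w_j$ is the largest bottleneck value of a path joining the ends of arc $j$. Parts (a)–(c) of the next lemma are familiar properties of this operation (cf. [1]), and part (d) is the estimate of [16, Lemma 2.1].

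**LEMMA 2.6.** *Let $B$ be a maximum weight basis for $w$. Then:*

(a) *$\hat w\ge w$, and the map $w\mapsto\hat w$ is 1-Lipschitz in the maximum norm;*

(b) *on any set $F\subseteq E$, the vector $\hat w$ takes at most $r(F)$ distinct values;*

(c) *$\hat w_j=\min\{w_i:i\in\mathcal B,\ (B^{-1}A)_{ij}\ne0\}$, and in particular $\hat w_{\mathcal B}=w_{\mathcal B}$;*

(d) *$M(2^{\hat w})\preceq\varphi_A^2\,B\operatorname{Diag}(2^{w_{\mathcal B}})^2B^T$.*

*Proof.* The inequality $\hat w\ge w$ is immediate. The map $w\mapsto\hat w$ is monotone and commutes with adding a constant to all entries, which gives the rest of (a).

A column with $\hat w_j>t$ lies in $\operatorname{span}\{A_i:w_i>t\}$, while a column with $\hat w_j=t$ does not. Columns with distinct values of $\hat w$ are therefore independent, which proves (b).

For every $t$, the basic columns with $w_i\ge t$ span all columns with $w_i\ge t$. This gives (c).

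By (c), each entry of $\operatorname{Diag}(2^{w_{\mathcal B}})^{-1}B^{-1}A\operatorname{Diag}(2^{\hat w})$ is no larger in absolute value than the corresponding entry of $B^{-1}A$. The operator norm of the former matrix is thus at most $\varphi_A$, which is (d). ∎

The rule below first replaces the weights by a vector with at most $m$ distinct values. It then adds a fixed shift, chosen so that few ties can occur at once. Finally, it gradually brings in each column that is close to entering a maximum weight basis.

**Algorithm for determining $s(d)$.** Let $\gamma\in[0,1/2]^n$ and $\eta>0$ be fixed. Given $d\in\mathbb R^n_{++}$:

1. Set $w=\log_2d$ and compute $\hat w$.
2. Set $v=\hat w+\gamma$ and compute $\hat v$.
3. For each $j$, set $\theta_j=\max\{0,\ 1-(\hat v_j-v_j)/\eta\}$ and $s_j(d)=\theta_j2^{v_j}$.

By Lemma 2.6(c), steps 1 and 2 each require one maximum weight basis and its tableau. By Lemma 2.6(a), $v$ is a 1-Lipschitz function of $w$ and $\theta\in[0,1]^n$ is a $(2/\eta)$-Lipschitz function of $w$. In particular, the rule is continuous.

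**LEMMA 2.7.** *For all $\gamma$ and $\eta$ as above and all $d$, we have $\operatorname{cond}(d,s(d))\le2\varphi_A^4$.*

*Proof.* Write $s=s(d)$. Since $s\le\sqrt2\cdot2^{\hat w}$, Lemma 2.6(d) gives
$$M(s)\preceq2M(2^{\hat w})\preceq2\varphi_A^2M(d).$$
Now let $B$ be a maximum weight basis for $v$. By Lemma 2.6(c), $s_{\mathcal B}=2^{v_{\mathcal B}}$. Since $w\le\hat v$, Lemma 2.6(d) applied to $v$ gives
$$M(d)\preceq M(2^{\hat v})\preceq\varphi_A^2B\operatorname{Diag}(s_{\mathcal B})^2B^T\preceq\varphi_A^2M(s).$$
The two estimates prove the lemma. ∎

**LEMMA 2.8.** (a) *If $\gamma_j=2^{-j}$ for all $j$ and $\eta=2^{-n}/m$, then the rule has size at most $\rho_A$.*

(b) *If $\epsilon>0$ and $\eta=(nm^2)^{-1-1/\epsilon}/(5m)$, then for some $\gamma\in[0,1/2]^n$ the rule has size at most $(1+\epsilon)\rho_A$.*

*Proof.* Fix a partition $\mathcal P$ attaining (1). Given $d$, we form a bipartite multigraph with a separate piece for each $F\in\mathcal P$. The left nodes of this piece are the distinct values of $\hat w$ on $F$, and its right nodes are the distinct values of $\hat v$ on $F$. Each $j\in F\cap\operatorname{supp}(s(d))$ is an edge joining $\hat w_j$ to $\hat v_j$. By Lemma 2.6(b), each side of the piece has at most $r(F)$ nodes. Hence every forest in the multigraph has at most $\rho_A$ edges.

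Let $j_1,\dots,j_{2l}$ be the consecutive edges of a cycle, where $1\le l\le m$. Each node of the cycle lies on two consecutive edges, so $\sum_k(-1)^k(\hat v_{j_k}-\hat w_{j_k})=0$. Every edge $j$ has $\theta_j>0$, that is, $0\le\hat v_j-\hat w_j-\gamma_j<\eta$. It follows that
$$\Big|\sum_{k=1}^{2l}(-1)^k\gamma_{j_k}\Big|<m\eta.\tag{6}$$

In case (a), the sum in (6) is a nonzero integer multiple of $2^{-n}=m\eta$, which is impossible. The multigraph is therefore a forest, and (a) follows.

For (b), let $t=\lfloor\epsilon\rho_A\rfloor+1$, and draw the $\gamma_j$ independently and uniformly from $[0,1/2]$. Label the nodes on each side of the piece for $F$ by distinct numbers in $\{1,\dots,r(F)\}$. A *pattern* is a set of $\rho_A+t$ indices, together with a left and a right label for each index within its piece. There are at most $(nm^2)^{\rho_A+t}$ patterns. If $|\operatorname{supp}(s(d))|\ge\rho_A+t$ for some $d$, then all cycles of some pattern satisfy (6).

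Fix a pattern, a maximal forest in it, and $t$ of its edges outside that forest. Condition on the values of $\gamma$ on the forest. For each of the $t$ edges, inequality (6) for its fundamental cycle confines $\gamma_j$ to an interval of length $2m\eta$. All $t$ conditions hold with probability at most $(4m\eta)^t$. Since $t/\epsilon>\rho_A$, we have
$$(nm^2)^{\rho_A+t}(4m\eta)^t\le(4/5)^t<1.$$
Thus some $\gamma$ gives size at most $\rho_A+t-1\le(1+\epsilon)\rho_A$. ∎

We can now state the main result.

**THEOREM 2.9.** *Let $A\in\mathbb R^{m\times n}$ have rank $m$ and no zero column. The least size of a continuous, uniformly bounded rule for $A$ is $\rho_A$. This size is attained by a rule with*
$$\operatorname{cond}(d,s(d))\le2\varphi_A^4\le2m^2\bar\chi_A^4\qquad\text{for all }d\in\mathbb R^n_{++}.$$
*Moreover, $\rho_A\le\min\{n,2m-1\}$, with equality if every $m$ columns of $A$ are independent.*

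*Proof.* If $m=1$, then $\rho_A=1$ and the lower bound is trivial. Otherwise it follows from Theorem 2.5 with $\tau$ large. Lemmas 2.7 and 2.8(a) provide the rule.

The finest and coarsest partitions give $\rho_A\le\min\{n,2m-1\}$. Suppose that every $m$ columns are independent. A part with at least $m$ elements then contributes $2m-1$ to (1). A smaller part $F$ contributes $2|F|-1\ge|F|$. This gives equality. ∎

The number $\rho_A$ also measures how unstable a discontinuous rule must be. Say that a rule *uses* column $j$ on a set $U$ if $s_j(d)>0$ for some $d\in U$. The rule of [16] uses all $n$ columns on every neighborhood of $(1,\dots,1)$.

**COROLLARY 2.10.** *For every uniformly bounded rule, continuous or not, there is a point $d$ such that the rule uses at least $\rho_A$ columns on every neighborhood of $d$. Conversely, some rule of size $m$, with condition number at most $2\varphi_A^4$, uses at most $\rho_A$ columns on a suitable neighborhood of each point.*

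*Proof.* Measure distances by $\|\log_2d-\log_2d'\|_\infty$. For the first claim we may assume that $m\ge2$ and that (2) holds for all $d$ with one constant $K$. Choose $\tau$ with $\tau^{2/(m-1)}>16K\bar\chi_A^4$.

Suppose that the claim fails. By compactness, there is $\lambda\in(0,1]$ such that fewer than $\rho_A$ columns are used on each open ball of radius $\lambda$ centered in $[1,\tau]^n$. Cover this box by finitely many such balls, with centers $d^k$, and let $\{\psi_k\}$ be a subordinate partition of unity. Define
$$\tilde s_j(d)=\Big(\sum_k\psi_k(d)\,s_j(d^k)^2\Big)^{1/2}.$$
The map $\tilde s$ is continuous, and only centers within distance $\lambda$ of $d$ contribute to $\tilde s(d)$. Hence $|\operatorname{supp}(\tilde s(d))|<\rho_A$ and $M(d)/(4K)\preceq M(\tilde s(d))\preceq4M(d)$. This contradicts Theorem 2.5.

For the converse, let $s$ be the rule of Lemma 2.8(a), and keep only its entries on a maximum weight basis for $v$. The proof of Lemma 2.7 still applies. A column kept at $d'$ has $\theta_j=1$ at $d'$. It therefore lies in $\operatorname{supp}(s(d))$ whenever the distance from $d$ to $d'$ is less than $\eta/2$. ∎

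Our rule may give a column far more weight than it has in $d$, whereas the rule of [16] satisfies $s(d)\le d$. The next result shows that this reweighting is necessary.

**PROPOSITION 2.11.** *Suppose that a continuous rule satisfies $s(d)\le d$ and $M(d)\preceq KM(s(d))$ for some constant $K$ and all $d$. Then its size is $n$.*

*Proof.* For $z$ in the unit simplex, put $d_j=z_j+\epsilon$ for all $j$. Then $\operatorname{tr}M(d)\ge n^{-2}\min_j\|A_j\|^2$. If $s(d)$ vanished on $\operatorname{supp}(z)$, we would have $\operatorname{tr}M(s(d))\le\epsilon^2\|A\|_F^2$, which is impossible for a sufficiently small fixed $\epsilon>0$.

Normalizing the vector $(s_j(d)z_j)_{j\in E}$ therefore defines a continuous self-map of the simplex that takes each face into itself. By a standard consequence of Brouwer's theorem, such a map is onto. At a preimage of the barycenter, all $s_j(d)$ are positive. ∎

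### 2.3. Networks

In this subsection, $G$ is a connected directed graph with $m+1$ nodes, $n$ arcs, and no loops, and $A$ is its incidence matrix with one row removed. Graph properties refer to the underlying undirected graph.

**THEOREM 2.12.** *The least size of a continuous, uniformly bounded rule for $A$ is the rank of $G$ in the generic rigidity matroid of the plane. It is attained with condition number at most $2m^2(n-m+1)^2$. This least size equals*

(a) *$n$, if $G$ is simple, planar, and bipartite, or if $G$ is simple, has maximum degree at most 3, and is not $K_4$;*

(b) *$2m-1$, if $G$ is complete, or is complete bipartite with at least three nodes on each side.*

*Proof.* Place the removed node at the origin and each other node $i$ at $(-y'_i,y_i)$. Up to nonzero factors, the vectors (4) are the rows of the rigidity matrix of this placement, with the redundant columns of the removed node omitted. The generic rank of that matrix is thus $\rho_A$, as in [15]. The first two assertions now follow from Theorem 2.9 and the bound $\varphi_A^2\le m(n-m+1)$ of [16].

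Call a set $U$ of arcs *sparse* if any $k\ge2$ nodes span at most $2k-3$ arcs of $U$. For a nonempty subset $F$ of a sparse set, summing over connected components gives $|F|\le2r(F)-1$. By (1), $\rho_A\ge|U|$ for every sparse $U$.

In case (a) the whole arc set is sparse. A simple planar bipartite graph on $k\ge3$ nodes has at most $2k-4$ edges. For maximum degree at most 3, we have $\lfloor3k/2\rfloor\le2k-3$ when $k\ge5$, and the only possible violation with $k\le4$ is $K_4$.

In case (b), start from a single arc or from $K_{3,3}$, both of which are sparse. Attach each further node by two arcs to distinct earlier nodes. This preserves sparsity and ends with $2m-1$ arcs. ∎

Theorem 2.5 is informative only when $\tau$ is exponentially large in $m$. On some networks, a direct argument exhibits the obstruction for much smaller $\tau$.

**THEOREM 2.13.** *Let $G$ be simple with maximum degree $\Delta$, and let $I$ be a set of pairwise nonadjacent nodes of degree at least 2. Suppose that $s$ is continuous on $[1,\tau]^n$ and satisfies $\operatorname{cond}(d,s(d))\le\tau^2/(2\Delta^2)$ there. Then, for some $d\in[1,\tau]^n$, every node of $I$ meets at least two arcs of $\operatorname{supp}(s(d))$.*

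*Proof.* For each $p\in I$, choose two arcs $a_p$ and $b_p$ at $p$. Given $\xi\in[-1,1]^I$, define $d$ by giving these arcs the weights $\tau^{\max\{\xi_p,0\}}$ and $\tau^{\max\{-\xi_p,0\}}$, respectively, and giving all other arcs weight 1. With $s=s(d)$, put
$$f_p(\xi)=s_{a_p}^2-\sum_{j\text{ at }p,\ j\ne a_p}s_j^2.$$

Suppose that $\xi_p=\pm1$. To find the sign of $f_p(\xi)$, we may scale $s$ so that (2) holds with $K=\tau^2/(2\Delta^2)$. Evaluating (2) on indicator vectors shows that every cut $C$ satisfies
$$\sum_{j\in C}s_j^2\le\sum_{j\in C}d_j^2\le K\sum_{j\in C}s_j^2.$$

Let $e$ be the arc of weight $\tau$ at $p$, and let $p'\notin I$ be its other end. Let $X$ consist of $p'$ and all nodes joined to $p'$ by an arc of weight greater than 1. The latter nodes lie in $I$, and each of them meets only one such arc. Thus all arcs in the cut defined by $X$ have weight 1, and there are at most $\Delta^2$ of them. This cut contains every arc at $p$ except $e$, so
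$$\sum_{j\text{ at }p,\ j\ne e}s_j^2\le\Delta^2.$$
The cut defined by $\{p\}$ gives $\tau^2<K(s_e^2+\Delta^2)$, and hence $s_e^2>\Delta^2$.

Consequently $f_p>0$ when $\xi_p=1$, and $f_p<0$ when $\xi_p=-1$. By the Poincaré–Miranda theorem [12], continuous functions with these signs on opposite faces of a cube have a common zero. At that zero, each $p\in I$ meets an arc of the support, because $M(s)$ is nonsingular. The equation $f_p=0$ then puts both $a_p$ and another arc at $p$ in the support. ∎

For example, let $G$ be obtained by subdividing every edge of a connected simple cubic graph, and let $I$ be the set of new nodes. A continuous rule with condition number at most $\tau^2/18$ on $[1,\tau]^n$ must keep every arc for some $d$. In particular, a continuous rule that always drops an arc violates the bound $m(n-m+1)$ of [16] at some $D$ with $\operatorname{cond}(D)\le\sqrt{18\,m(n-m+1)}$.

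## 3. Concluding remarks

Continuity costs less than a factor of two in the number of columns, but the cost in factorization can be much larger. A spanning tree preconditioner can be factored without fill. On a cubic expander, Theorem 2.12 forces a continuous, uniformly bounded rule to keep the whole graph for some $d$. Since expanders have linear treewidth [10], the symbolic Cholesky factor then has $\Omega(m^2)$ entries in every elimination order.

The lower bounds concern preconditioners that are formed from reweighted columns of $A$ and depend on the current $d$ alone. They do not cover general incomplete factorizations, or methods that update a basis using earlier iterates. They are also worst-case statements over $d$, and a particular run of an interior-point method need not meet the bad weights.

Two quantitative questions remain open. First, our rule of size $\rho_A$ has condition number bound $2\varphi_A^4$, compared with $\varphi_A^2$ in [16], and we do not know whether this loss is necessary. Second, its transition width $\eta$ is exponentially small. For fixed $\epsilon>0$, Lemma 2.8(b) gives an inverse polynomial width with at most $(1+\epsilon)\rho_A$ columns. We do not know whether a polynomial Lipschitz constant is possible with exactly $\rho_A$ columns.
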